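# THE WORST-CASE RATE OF HORIZONTAL MIXED DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## Abstract

Meijboom (1985) coordinates the $n$ divisions of a block-angular linear program by prices for $p$ common resources and budgets for $m$ others. He proves convergence but gives no rate. We determine the worst-case rate of his algorithm for all $n\ge2$ and $p,m\ge1$.

Let $d=\max\{p,(n-1)m\}$. If the whole budget is handed out, and the trial points and divisional reports are normalized, the gap between the bounds after $r$ sessions is at most $48r^{-2/(d+1)}$. For every $r$ this is attained up to an absolute constant, given a suitable program, start and choice among optimal master solutions. In fixed dimensions, accuracy $\varepsilon$ can therefore take order $\varepsilon^{-(d+1)/2}$ sessions, a factor $1/\varepsilon$ more than Dantzig–Wolfe decomposition needs on the same programs.

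Tie-breaking in the masters cannot help much. For two divisions and $p=m=d$, order $\varepsilon^{-\max\{d,2\}/2}$ sessions can be needed even when every master solution is unique.

## 1. Introduction

The methods of Dantzig and Wolfe (1960) and Benders (1962) draw their cuts from a finite list. Horizontal mixed decomposition, proposed by Obel (1978), uses prices and budgets together, and each cut then depends on the current value of the other instrument. Meijboom (1985) formulated two master problems for this approach and showed by compactness that their values approach each other. We ask how far his convergence theorem can be sharpened.

The closest earlier work concerns Kelley's (1960) cutting-plane method. Nemirovskii's example (see Hiriart-Urruty and Lemaréchal (1993, section XV.1)) makes that method cut off separated points of a curved surface one by one, and we borrow this device. For a multistage method of Benders type in dimension $d$, Zhang and Sun (2022) prove an upper bound of order $\varepsilon^{-d}$ and, in the convex case, a lower bound of order $\varepsilon^{-(d/2-1)}$. For saddle points, Lemaréchal, Nemirovskii and Nesterov (1995) obtain $O(\varepsilon^{-2})$ by stabilizing the cutting-plane step. We know of no earlier rate for Meijboom's algorithm, which is not stabilized.

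Our lower bounds use two effects that require both masters. Errors in prices and budgets can cancel, so that the algorithm has to work through order $1/\varepsilon$ surfaces in succession. Moreover, a deep cut for one master can come with a very shallow cut for the other, and shallow cuts can force the next trial point.

We first recall the algorithm (section 2) and give a small example (section 3). We then state the exact rate (section 4) and the lower bound without ties (section 5), and discuss their economic meaning (section 6). The proofs are in the appendices.

## 2. Problem formulation

Consider a feasible problem

$$
\begin{aligned}
\text{Maximize }\ & c_1x_1+\dots+c_nx_n\\
\text{s.t. }\ & A_1x_1+\dots+A_nx_n\le a &&(p\text{ priced resources})\\
& B_1x_1+\dots+B_nx_n\le b &&(m\text{ budgeted resources})\\
& x_j\in X_j,\quad j=1,\dots,n,
\end{aligned}\tag{2.1}
$$

where the $X_j$ are polytopes of nonnegative vectors, $n\ge2$ and $p,m\ge1$. Its optimal value is OPT. Put

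$$\Phi_j(y_j,\pi):=\max\{(c_j-\pi A_j)x_j\mid x_j\in X_j,\ B_jx_j\le y_j\},$$

let $Y_j$ be the set of budgets $y_j$ for which this subproblem is feasible, and let $F(y,\pi):=\sum_j\Phi_j(y_j,\pi)+\pi a$.

In session $k$ the central unit announces prices $\pi^k\ge0$ and budgets $y_j^k\in Y_j$. Division $j$ reports its optimal value, the claim $A_jx_j^k$ of an optimal plan, and an optimal multiplier $u_j^k\ge0$ of its budget constraint.

A larger budget never lowers a cut, so we let the central unit hand out all of $b$ and eliminate $y_n$. Then $y=(y_1,\dots,y_{n-1})$ has $q:=(n-1)m$ components. Let $Y$ be its feasible set, and write

$$f^k:=F(y^k,\pi^k),\qquad \Delta^k:=a-\sum_jA_jx_j^k,\qquad u^k:=(u_j^k-u_n^k)_{j<n}.$$

After $r$ sessions, the budget master and the price master are

$$
\begin{aligned}
(P_r)\qquad w_r&:=\max_{y\in Y}\ \min_{k\le r}\ \{f^k+u^k(y-y^k)\},\\
(D_r)\qquad v_r&:=\min_{\pi\ge0}\ \max_{k\le r}\ \{f^k+(\pi-\pi^k)\Delta^k\}.
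\end{aligned}
$$

Any optimal solutions may serve as $y^{r+1}$ and $\pi^{r+1}$. A sequence generated in this way from a start $(y^1,\pi^1)$ is a *run*. By Meijboom (1985, sections 4 and 5),

$$v_r\le v_{r+1}\le\mathrm{OPT}\le w_{r+1}\le w_r.\tag{2.2}$$

The algorithm stops when $w_r-v_r<\varepsilon$.

His convergence theorem assumes bounded prices and multipliers. To quantify this, let $R_\pi$ and $R_y$ be the radii of the smallest Euclidean balls containing $\pi^1,\dots,\pi^{r+1}$ and $y^1,\dots,y^{r+1}$. The *scale* of a run of $r$ sessions is

$$S:=\max\Big\{R_\pi\max_{k\le r}|\Delta^k|,\ R_y\max_{k\le r}|u^k|\Big\}.\tag{2.3}$$

Both $S$ and the gap are amounts of money, so a change of monetary unit makes $S\le1$.

## 3. An example with one price and one budget

For $0<\eta<1$, consider

$$
\begin{aligned}
\text{Maximize }\ &(1+\eta)x_{11}+(1+\eta)x_{12}+\eta x_2\\
\text{s.t. }\ &(1+\eta)x_{12}\le\eta &&\text{(priced)}\\
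&x_{11}+x_2\le3 &&\text{(budgeted)}\\
&0\le x_{11},x_{12}\le1,\quad 0\le x_2\le4.
\end{aligned}\tag{3.1}
$$

If $y$ is the budget of division 1, then

$$F(y,\pi)=\mathrm{OPT}+g(\pi)-g(y),\qquad g(s):=\max\{1-s,\ \eta(s-1)\}.$$

Start at $y^1=\pi^1=2$. The first cuts are $w\le\mathrm{OPT}+\eta(2-y)$ and $v\ge\mathrm{OPT}-\eta(2-\pi)$, so $y^2=\pi^2=0$.

As long as $y^k=\pi^k<1$, the new cuts are $w\le\mathrm{OPT}+y-y^k$ and $v\ge\mathrm{OPT}-\pi+\pi^k$. (At budget zero, division 1 reports the right derivative of its profit.) The unique master solutions satisfy

$$2-y^{k+1}=2-\pi^{k+1}=(2-\pi^k)/(1+\eta).$$

Hence $w_r-v_r=4\eta(1+\eta)^{1-r}>2\eta$ for all $r\le(\ln2)/\eta$. For $\eta=10^{-6}$, halving the first gap takes more than 690,000 sessions, although $X_1\times X_2$ has only eight extreme points.

## 4. The exact rate of convergence

**Theorem 1:** Let $n\ge2$, $p,m,r\ge1$ and $d=\max\{p,q\}$.

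(a) Every run of $r$ sessions satisfies

$$w_r-v_r\le48\,S\,r^{-2/(d+1)}.$$

(b) There are a problem (2.1) and a run of $r$ sessions with $S\le1$ and

$$\min\{w_r-\mathrm{OPT},\ \mathrm{OPT}-v_r\}\ge\tfrac1{720}\,r^{-2/(d+1)}.$$

Proof: see Appendices A and B.

At scale at most one, the largest possible number of sessions that fail the stopping test thus lies between

$$\big\lfloor(360\varepsilon)^{-(d+1)/2}\big\rfloor\quad\text{and}\quad(48/\varepsilon)^{(d+1)/2}.\tag{4.1}$$

With one priced and one budgeted resource, the exponent is already $n/2$. In part (b) each bound is far from OPT, so the delay is not merely a failure to recognize a good bound.

For fixed $n,p,m$, the problems behind the lower bound in (4.1) have only $O(\varepsilon^{-(d-1)/2})$ extreme points in $X_1\times\dots\times X_n$. Dantzig–Wolfe decomposition, with all common resources priced and all columns kept, never adds an extreme point twice. It therefore solves these problems exactly in $O(\varepsilon^{-(d-1)/2})$ iterations.

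If the central unit may withhold part of $b$, the remainder can be treated as the budget of an extra, idle division. For fixed $n,p,m$, the same proofs then give the order $r^{-2/(d+1)}$ with $q=nm$.

## 5. Runs without ties

Theorem 1(b) uses unfavourable optimal solutions of one master, which need not be basic. One might hope that a good selection rule gives a much better rate.

Call the reports of a session *unambiguous* if each division has a unique optimal claim, and its optimal multiplier is unique in every component where its budget is positive. At a zero budget the multiplier can be increased at will. There we let the division report the smallest value, the right derivative of its profit. A run is *tie-free* if all reports are unambiguous and every master has exactly one optimal solution. Such a run is determined by its start.

**Theorem 2:** For each $d\ge1$ there is a constant $C_d>0$ with the following property. For every $r\ge1$ there are a problem (2.1) with $n=2$ and $p=m=d$, and a tie-free run of $r$ sessions, such that $S\le1$ and

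$$\min\{w_r-\mathrm{OPT},\ \mathrm{OPT}-v_r\}\ge C_d\,r^{-2/\max\{d,2\}}.$$

Proof: see Appendix D.

Thus for $n=2$ and $p=m=1$, the worst-case number of sessions has order $1/\varepsilon$ under every selection rule. For $n=2$ and fixed $p=m\ge2$, a selection rule can improve (4.1) by at most a factor $O(\varepsilon^{-1/2})$.

In the construction the masters take turns. While one receives $d+1$ deep cuts, the other receives $d+1$ shallow cuts that steer it to a fresh cluster of points. There it receives $d+1$ deep cuts of its own, and the first master is steered in the meantime. The following lemma turns such a schedule into a linear program.

**Lemma 1:** Let $b\in\mathbb R^d$ be positive. For $k=1,\dots,N$, let $\pi^k\ge0$ and $0\le y^k\le b$ be points, and $L_k,L'_k$ affine functions on $\mathbb R^d$. Suppose that $\nabla L_1\ge0$, that some $y^k$ is zero, and that

$$L_k(\pi^l)+L'_l(y^k)\ \begin{cases}=0&\text{if }k=l,\\<0&\text{if }k\ne l.\end{cases}\tag{5.1}$$

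Then there are a constant $C$ and a feasible problem (2.1), with $n=2$, $p=m=d$ and $Y=[0,b]$, whose reports at each $(y^k,\pi^k)$ are unambiguous and give the cuts

$$v\ge C+L_k(\pi),\qquad w\le C-L'_k(y).$$

Proof: see Appendix C.

With weak inequalities, (5.1) is the interpolation condition for saddle functions of Krivchenko, Gasnikov and Kovalev (2026, theorem 3.2). The lemma adds the block-angular form and the uniqueness of the reports.

## 6. Economic interpretation

With prices alone, the reported value can only overstate the attainable profit. With budgets alone, it can only understate it. In both cases a poor proposal produces a figure far from the optimum.

With both instruments, the errors may cancel. In section 3 a price that is too low inflates the reported value, and a budget that is too low depresses it by the same amount. Every report in the slow phase shows exactly the optimal profit. Each master therefore makes a correction of the size of the remaining gap, although the correction required is far larger.

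The problems of section 3 and Appendix B have no activity that uses both a priced and a budgeted resource. The two sides interact only through the common figure $f^k$, so the delay is created by the planning procedure itself.

## 7. Conclusion

Meijboom's convergence theorem can be strengthened to the rate $r^{-2/(d+1)}$. As a uniform statement about his algorithm, this is best possible up to an absolute constant. For two divisions and $p=m=d$, the lower bound survives every tie-breaking rule in the masters, with a loss of at most $1/2$ in the exponent of $1/\varepsilon$.

We have not determined the exact exponent for tie-free runs when $d\ge2$. Our problems also depend on $r$, so they do not settle the asymptotic rate on one fixed linear program.

## References

Benders, J.F. (1962). Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik, 4, pp. 238-252.

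Dantzig, G.B. and P. Wolfe (1960). Decomposition principle for linear programs. Operations Research, 8, pp. 101-111.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory, 10, pp. 227-236.

Hiriart-Urruty, J.-B. and C. Lemaréchal (1993). Convex analysis and minimization algorithms II. Berlin: Springer.

Kelley, J.E. (1960). The cutting-plane method for solving convex programs. Journal of the SIAM, 8, pp. 703-712.

Krivchenko, V., A. Gasnikov and D. Kovalev (2026). Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem. arXiv:2608.11412.

Lemaréchal, C., A. Nemirovskii and Yu. Nesterov (1995). New variants of bundle methods. Mathematical Programming, 69, pp. 111-147.

Meijboom, B.R. (1985). Horizontal mixed decomposition. Research memorandum, Tilburg University.

Obel, B. (1978). A note on mixed procedures for decomposing linear programming problems. Math. Operationsforsch. Statist., Ser. Optimization, 9, pp. 537-544.

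Zhang, S. and X.A. Sun (2022). Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Mathematical Programming, 196, pp. 935-985.

## Appendix A. Proof of theorem 1(a)

Suppose that $\varepsilon:=w_r-v_r>0$. For $k<l\le r+1$, the $l$-th trial point satisfies the $k$-th cuts. By (2.2),

$$u^k(y^l-y^k)\ge w_r-f^k,\qquad(\pi^k-\pi^l)\Delta^k\ge f^k-v_r.\tag{A1}$$

Adding these gives $\varepsilon\le4S$, so $\delta:=\varepsilon/(4S)\le1$.

For each $k$, one right-hand side in (A1) is at least $\varepsilon/2$. The same side has this property for at least $r/2$ indices. Keep these indices, and translate and scale the trial points of that master into the unit ball of $\mathbb R^d$. We obtain points $z_k$ and unit vectors $\nu_k$ with

$$\nu_k(z_k-z_l)\ge\delta\qquad\text{for }l>k.$$

As in Dudley (1974), we enlarge the configuration by a unit ball. Consider the caps

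$$\{z_k+x\mid |x|\le1,\ \nu_kx>1-\delta\}.$$

They are disjoint, because every point $z$ of a later cap has $\nu_k(z-z_k)\le1-\delta$.

Let $\omega_d$ be the volume of the unit ball, with $\omega_0=1$. Up to its boundary, each cap contains a cone of height $\delta$ and base radius $\sqrt\delta$. Its volume is therefore at least $\omega_{d-1}\delta^{(d+1)/2}/d$. All caps lie in a ball of volume $2^d\omega_d\le2^{d+1}\omega_{d-1}$. Since $2d\le3^{(d+1)/2}$,

$$r\le2d\,2^{d+1}\delta^{-(d+1)/2}\le(12/\delta)^{(d+1)/2}=(48S/\varepsilon)^{(d+1)/2}.\qquad\square$$

## Appendix B. Proof of theorem 1(b)

Put $M:=\lceil5r^{1/(d+1)}\rceil$, $\Lambda:=M\sqrt{2d}$ and $\eta:=1/(4M^2)$, so that $\eta\Lambda^2=d/2$. Define the convex functions

$$
\begin{aligned}
\psi(t)&:=\max_{i=0,\dots,M}\{2i(M-t)-i^2\},\\
h(z)&:=\sum_{i<d}\psi(z_i)+\Lambda\max\{\Lambda-z_d,0\},\\
g(s)&:=\Lambda\max\{\Lambda-s,\ \eta(s-\Lambda)\}.
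\end{aligned}
$$

Both $h$ and $g$ have minimum zero. At the integers $t=0,\dots,M$, the function $\psi$ has the value and the derivative of $(M-t)^2$.

**The linear program.** We use two kinds of components. Each is a convex combination of finitely many activities, and a division may own several independent components.

- Activities with profits $\alpha_i$ and priced use $a-\beta_i$ contribute $\max_i(\alpha_i+\pi\beta_i)$ to $F$, the term $\pi a$ included. This realizes any convex polyhedral function of the prices.
- Let $\varphi$ be concave, nondecreasing, piecewise linear and eventually constant on $[0,\infty)$. Take activities with budget use $t$ and profit $\varphi(t)$, for $t=0$ and each breakpoint. This realizes $\varphi$ as a function of one budget.

If $d=q$, assign each term of $-h(y)$ to the division that owns that coordinate, and assign $g(\pi_1)$ to division 1. Let division $n$ be idle and $b$ large. Then $F=g(s)-h(z)$, with $z=y$ and $s=\pi_1$.

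Otherwise $d=p$, and we assign $h(\pi)$ to division 1. Let $s$ be that division's share of the first budgeted resource, of which $3\Lambda$ units are available. Division 1 earns $(1+\eta)\Lambda\min\{s,\Lambda\}$ from it. Every other division earns $\eta\Lambda$ per unit, up to $4\Lambda$ units. Then $F=h(z)-g(s)+\text{constant}$, with $z=\pi$.

Both problems are feasible, because $g$ and $h$ each have a piece with nonnegative gradient. Coordinates on which $F$ does not depend are kept at zero. Right derivatives are reported at zero budgets.

Let $h_k$ and $g_k$ be the tangents at $z^k$ and $s^k$. In both cases the masters are equivalent to

$$\min_z\max_k\{h_k(z)-g(s^k)\}\qquad\text{and}\qquad\min_s\max_k\{g_k(s)-h(z^k)\}.\tag{B1}$$

Their values are $v_r-\mathrm{OPT}$ and $\mathrm{OPT}-w_r$, in some order.

**The trial points.** Let $\mathcal C$ be a maximal subset of $\{0,\dots,M\}^{d-1}$ with pairwise squared distances at least $d$. For $d=1$ it consists of the empty vector. The number of vectors in $\mathbb Z^{d-1}$ of squared length at most $d-1$ is at most

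$$\Big(\sum_{i\in\mathbb Z}\exp(1-i^2)\Big)^{d-1}\le5^{d-1}.$$

Hence $|\mathcal C|\ge(M/5)^{d-1}$.

Start at $z^1=(M,\dots,M,2\Lambda)$ and $s^1=2\Lambda$. Let $z^2,z^3,\dots$ run through the points

$$\Big(M-\alpha_1,\ \dots,\ M-\alpha_{d-1},\ \frac{jd+|\alpha|^2}{\Lambda}\Big),\qquad\alpha\in\mathcal C,\quad j=0,\dots,M^2,$$

in order of nondecreasing $j$. There are at least $(M/5)^{d+1}\ge r$ of them.

Their last coordinates are below $\Lambda$. So $h$ is differentiable there, with value $\Lambda^2-jd\in[\Lambda^2/2,\Lambda^2]$. If $\alpha^k$ is the vector belonging to $z^k$, then

$$h_k(z^l)=h(z^l)-|\alpha^k-\alpha^l|^2\le h(z^k)-d\qquad(2\le k<l).\tag{B2}$$

Define $s^2:=0$ and, for $k\ge2$,

$$s^{k+1}:=\Lambda-\frac{h(z^k)}{(1+\eta)\Lambda}\in[0,\Lambda).$$

**These points form a run.** The first cut of the $s$-master is $\eta\Lambda(s-\Lambda)$. It is minimized at $s^2$, with value $-d/2$. For $k\ge2$, its $k$-th cut is $\Lambda(\Lambda-s)-h(z^k)$, which dominates cuts $2,\dots,k-1$. The minimum is at the intersection with the first cut. This is $s^{k+1}$, and the value is

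$$-\eta h(z^k)/(1+\eta)\le-d/5.$$

The first cut of the $z$-master is the constant $-d/2$. For $k\ge2$ the values $h(z^k)$ are nonincreasing, so

$$g(s^k)\ge h(z^k)/(1+\eta)\ge h(z^k)-d/2.$$

Together with (B2), this shows that every cut before session $l$ is at most $-d/2$ at $z^l$. So $z^l$ is optimal, with value $-d/2$.

**The scale.** The $z^k$ lie in $[0,M]^{d-1}\times[0,2\Lambda]$, hence in a ball of radius $\sqrt{9/8}\,\Lambda$. The gradients of $h$ have norm at most $\sqrt3\,\Lambda$. For $s$, both quantities are at most $\Lambda$. Thus $S\le2\Lambda^2=4dM^2$.

Divide all amounts of money by $4dM^2$. Both bounds then differ from OPT by at least $1/(20M^2)\ge r^{-2/(d+1)}/720$. $\square$

Counting the activities shows that $X_1\times\dots\times X_n$ has at most $2^{n+1}(M+1)^{d-1}$ extreme points. This gives the comparison in section 4.

## Appendix C. Proof of lemma 1

Let $e$ denote a vector of ones. Choose $\Lambda>0$ so large that every function $V_k(y):=\Lambda ey-L'_k(y)$ has a positive gradient. For small $\rho>0$, let

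$$Q_k:=\{y\ge0\mid \|y-y^k\|_\infty\le\rho\}.$$

Fix any $a$. Division 1 chooses a convex combination of activities $(k,\bar y)$, where $\bar y$ is a vertex of $Q_k$. Such an activity uses $a-\nabla L_k$ of the priced resources and $\bar y$ of the budgeted resources. Its profit is $L_k(0)+L'_k(y^k)+V_k(\bar y)$. Division 2 chooses $0\le x_2\le2b$, uses $x_2$ of the budgeted resources only, and earns $\Lambda ex_2$.

Some activity has $\bar y=0$, so $Y_1=Y_2=\mathbb R^d_+$ and $Y=[0,b]$. The problem is feasible: use the lowest vertex of $Q_1$ and $x_2=0$.

At prices $\pi^l$, the net profit of activity $(k,\bar y)$ plus $\pi^la$ equals

$$V_l(\bar y)+\big[L_k(\pi^l)+L'_l(\bar y)+L'_k(y^k)-L'_k(\bar y)\big].$$

By (5.1), the bracket is zero for $k=l$, and negative for $k\ne l$ if $\rho$ is small enough. Since $V_l$ is affine and increasing,

$$\Phi_1(y,\pi^l)+\pi^la\le V_l(y)\quad\text{for all }y\ge0,\quad\text{with equality on }Q_l.$$

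At $y^l$, every optimal plan uses only activities with $k=l$. Hence the claim is unique and $\Delta^l=\nabla L_l$.

The optimal multipliers are the supergradients of $\Phi_1(\cdot,\pi^l)$ at $y^l$. One of them is $\nabla V_l$. Any other agrees with it where $y^l$ is positive and is at least as large elsewhere. In the same way, division 2 reports $\Lambda e$.

Thus $u^l=-\nabla L'_l$. With $C:=\Lambda eb$ we have $f^l=C-L'_l(y^l)=C+L_l(\pi^l)$, which gives the stated cuts. $\square$

All divisional multipliers here are positive. The budget master would therefore hand out all of $b$ even if it were allowed to withhold some.

## Appendix D. Proof of theorem 2

Put $K:=d+1$ and $T:=d+4$. Let $M\ge2^{K+4}$ be an integer and $\eta:=M^{-2}$. Primed symbols belong to the budget master. We first design cuts on $\mathbb R^{d-1}$ and then add one coordinate. Step 1 is needed only for $d\ge3$.

### Step 1. Clusters

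Write the points of $\mathbb R^{d-1}$ as $(\chi,\tau)\in\mathbb R^{d-2}\times\mathbb R$. The affine function

$$\sigma_\gamma(\chi,\tau):=\tau-2\gamma\chi+|\gamma|^2$$

equals $|\chi-\gamma|^2$ on the paraboloid $\tau=|\chi|^2$.

A *cluster* has a centre $\gamma\in\mathbb R^{d-2}$ and a step $\rho>0$. With $e_1$ the first unit vector, put

$$\alpha_i:=(-2)^i\rho,\qquad\gamma^i:=\gamma+\alpha_ie_1,\qquad z_i:=(\gamma^i,|\gamma^i|^2),\qquad H_i:=1-\frac{\sigma_{\gamma^i}}{9\alpha_i^2}$$

for $-1\le i\le K+1$. To the cluster we attach:

- its *points* $z_1,\dots,z_{K+1}$;
- its $d-1$ *walls*, the affine functions $H_{-1}$, $H_0$ and $\chi_j-\gamma_j$ for $2\le j\le d-2$;
- its *objective* $\theta:=\sigma_\gamma-\sum_{j\ge2}(\chi_j-\gamma_j)$;
- its *ball* in $\mathbb R^{d-2}$, with centre $\gamma$ and radius $2^{K+2}\rho$.

Cluster 0 has centre $3e$ and a ball of radius 1. Clusters $1,\dots,J$ have step $1/M$ and disjoint balls inside $[0,1]^{d-2}$. A grid of centres gives $J=\lfloor M/2^{K+4}\rfloor^{d-2}$. Let $o:=(0,16d)$, and let $Z$ consist of $o$ and the points of all clusters.

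For $-1\le i\le K$ we note three facts.

- Within a cluster, $H_i(z_j)=1-((-2)^{j-i}-1)^2/9$. This is zero for $j=i+1,i+2$ and negative for larger $j$.
- At a point of another cluster, $|\chi-\gamma^i|\ge3|\alpha_i|$, so $H_i\le0$.
- Every cluster point $z$ has $\sigma_{\gamma^i}(z)<16d\le\sigma_{\gamma^i}(o)$, so $H_i(o)<H_i(z)$. In particular $H_i(o)<0$.

Consequently,

$$
\begin{gathered}
H_i(z_i)=1,\qquad H_i<1\text{ on }Z\setminus\{z_i\},\\
H_i\le0\text{ at }o,\text{ at }z_j\text{ for }j>i,\text{ and at all points of other clusters.}
\end{gathered}\tag{D1}
$$

Every wall is negative at $o$ and nonpositive at the points of its own cluster.

We have $\sigma_{\gamma^i}=\sigma_\gamma-2\alpha_i(\chi_1-\gamma_1)+\alpha_i^2$ and $\alpha_{i-1}=-2\alpha_{i-2}$. For $1\le i\le K+1$, these give the identity

$$\theta+6\alpha_{i-2}^2H_{i-2}+3\alpha_{i-1}^2H_{i-1}+\sum_{j\ge2}(\chi_j-\gamma_j)=\alpha_i^2=\theta(z_i).\tag{D2}$$

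The $d-1$ functions $H_{i-2}$, $H_{i-1}$ and $\chi_j-\gamma_j$ have $z_i$ as their only common zero. Their coefficients in (D2) are positive. They sum to less than $d$, because $|\alpha_{i-2}|\le1/8$.

Finally, use the walls $W_1,\dots,W_{d-1}$ of cluster 0 to introduce coordinates

$$\xi_j:=1-W_j/W_j(o).$$

This invertible affine change depends only on $d$. It sends $o$ to $0$. It sends $Z$ into $[0,1]^{d-1}$, since $W_j(o)\le W_j\le0$ on $Z$. The walls of cluster 0 are nonpositive on this whole cube.

### Step 2. The schedule

In each session $k\ge2$, the price master is at a point $\xi^k\in Z$ and receives a *reduced cut*

$$G_k:=E_k+2\eta\,\ell_k+\delta\,\varphi_k.$$

Here $E_k$ is a number called the *level*, $\ell_k$ is an affine function, and $\varphi_k$ is an affine function called the *tilt*. The number $\delta>0$ is chosen last. The budget master is at $\xi'^k\in Z$ and receives $G'_k:=E_k+2\eta\ell'_k+\delta\varphi'_k$. Initially $E_2=0$ and $\xi^2=\xi'^2=0$.

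There are three types of session.

- In a *neutral* session, $\ell_k=\ell'_k=\frac12$ and $E_{k+1}=E_k+\eta$.
- In a *price* session, $\xi^k=z_i$ and $\ell_k=H_i$ for some cluster and some $1\le i\le K$. Further, $\ell'_k=0$ and $E_{k+1}=E_k$.
- A *budget* session is the same with the masters interchanged.

In every case,

$$\ell_k(\xi^k)+\ell'_k(\xi'^k)=1.\tag{D3}$$

The tilts and positions of a master are prescribed by three operations. A *new* constant $\kappa$ is a positive number exceeding all values on $Z$ of that master's earlier tilts.

- A *reset* is one session with tilt $\kappa+e\xi$, where $\kappa$ is new. The next position is $0$.
- A *preparation* for a cluster takes $K$ sessions. It begins with a reset. With one further new $\kappa$, it continues with the tilts $\kappa+\theta+\Gamma W$ for the $d-1$ walls $W$, and ends with the tilt $\kappa+\theta$. Choose $\Gamma\ge d$ so large that at $0$ the wall tilts lie below the reset tilt. The position stays at $0$ until the last cut, after which it is $z_1$.
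- A *visit* to that cluster takes $K$ sessions, all with the same tilt $\kappa+\theta$ as the preceding cut. In the $i$-th of them, $\ell=H_i$ and the position changes from $z_i$ to $z_{i+1}$.

None of these choices depends on $\delta$.

A *stage* begins with two neutral sessions. They are resets for both masters, with one exception: in the second, the budget master receives the tilt $\kappa+\theta$ of cluster 0, with $\kappa$ new, and moves to the point $z_1$ of that cluster. Then, for $\nu=1,\dots,J$:

1. In $K$ budget sessions, the budget master visits cluster $\nu-1$ and the price master is prepared for cluster $\nu$.
2. In $K$ price sessions, the price master visits cluster $\nu$ and the budget master is prepared for cluster $\nu$. If $\nu=J$, the budget master receives $K$ resets instead.

For $d\le2$, take $Z=\{0\}$ and let a stage consist only of two neutral sessions with resets.

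The full schedule has $dM^2$ neutral sessions with resets, then $M^2$ stages, then $M^2$ more neutral sessions with resets. These three parts end at levels $d$, $d+2$ and $d+3$.

### Step 3. The positions are forced

Assume $\delta d\le2\eta$. We claim that $\xi^{k+1}$ is the unique minimizer of $\max_{2\le l\le k}G_l$ over $\xi\ge0$. We also claim that the minimum $t^{k+1}$ is at least $E_{k+1}$ and tends to $E_{k+1}$ as $\delta\to0$. The same holds for the budget master over $[0,1]^{d-1}$, with minimum $t'^{k+1}$. One argument covers both.

Let $z$ be the prescribed next position. First,

$$E_l+2\eta\ell_l(z)\le E_{k+1}\qquad(2\le l\le k).\tag{D4}$$

This is immediate if $\ell_l$ is constant. Otherwise $\ell_l$ is some $H_i$. If $z=0$, or if $l$ and $k$ belong to the same stage, then $\ell_l(z)\le0$ by (D1). In the remaining case two neutral sessions have passed since session $l$, and $\ell_l(z)\le1$. This proves (D4).

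Suppose that $z=0$. The latest reset cut is $E_{k+1}+\delta(\kappa+e\xi)$. By (D4) and the choice of $\kappa$ and $\Gamma$, no cut exceeds it at $0$. It is strictly larger at every other $\xi\ge0$, which proves the claim.

Suppose that $z=z_i$. Then $G:=E_{k+1}+\delta(\kappa+\theta)$ is one of the cuts. No cut exceeds it at $z_i$. This follows from (D4), the choice of $\kappa$, the inequality $\theta(z_i)>0$, and the sign of the cluster's walls at $z_i$.

Denote the $d-1$ functions in (D2) by $V_j$ and their coefficients by $\mu_j$. For each $j$, one of the following holds:

- $G+\delta\Gamma V_j$ is a cut from the preparation;
- $G+2\eta V_j$ is a cut from the visit;
- $V_j$ is a wall of cluster 0, and so is nonpositive on the budget master's cube.

Put $V:=\max\{0,V_1,\dots,V_{d-1}\}$. By (D2), the maximum of the cuts is at least

$$G+\delta dV=G(z_i)+\delta\Big(dV-\sum_j\mu_jV_j\Big).$$

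Since $\mu_j>0$ and $\sum_j\mu_j<d$, the last term is positive unless all $V_j$ vanish. That happens only at $z_i$, which proves the claim.

### Step 4. The actual cuts

Write prices as $\pi=(\xi,\ t-e\xi)$, so that $t=e\pi$. Write budgets as $y=(\xi',\ t'-e\xi')$, and let $b:=(1,\dots,1,2T)$. Take $\pi^1=y^1=(0,T)$ and $\pi^2=y^2=0$. Later trial points have the coordinates $(\xi^k,t^k)$ and $(\xi'^k,t'^k)$.

For small $\delta$ these points are admissible. Indeed, $E_k\le t^k,t'^k\le T$, and a nonzero position occurs only when $E_k\ge d$.

Let $L_1:=\eta(t-T)$ and $L'_1:=\eta(t'-T)$. For $k\ge2$, define

$$L_k:=\eta(t-T)+\lambda_k\big(G_k(\xi)-t\big),\qquad L'_k:=\eta(t'-T)+\lambda_k\big(G'_k(\xi')-t'\big),$$

where

$$\lambda_k:=\frac{\eta\,(2T-t^k-t'^k)}{G_k(\xi^k)-t^k+G'_k(\xi'^k)-t'^k}.$$

This choice gives the equalities in (5.1). By (D3), the denominator tends to $2\eta$ as $\delta\to0$. Hence $\lambda_k\to\beta_k:=T-E_k\ge1$, and $\lambda_k>\eta$ for small $\delta$.

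The unique minimizer of $L_1$ is $\pi^2=0$. For $k\ge2$,

$$\max_{l\le k}L_l\ \ge\ \eta\Big(\max\big\{t,\ \max_{2\le l\le k}G_l(\xi)\big\}-T\Big),$$

with equality exactly when $t\ge\max_lG_l(\xi)$. By step 3, the left-hand side has the unique minimizer $\pi^{k+1}$, with value $\eta(t^{k+1}-T)$. In the same way, $y^{k+1}$ is the unique minimizer of $\max_{l\le k}L'_l$ on $[0,b]$, with value $\eta(t'^{k+1}-T)$.

### Step 5. The strict inequalities in (5.1)

Regard session 1 as neutral, with $E_1=T$ and $\beta_1=0$. As $\delta\to0$, the quantity $L_k(\pi^l)+L'_l(y^k)$ tends to

$$-(\beta_k-\beta_l)^2+\eta\beta_k\big[2\ell_k(\xi^l)-1\big]+\eta\beta_l\big[2\ell'_l(\xi'^k)-1\big].\tag{D5}$$

It suffices to show that this is negative for $k\ne l$.

Suppose that both sessions are price sessions. The second bracket is then $-1$.

- If they belong to the same stage, then $\beta_k=\beta_l\ge1$, and the first bracket is below 1 by (D1). So (D5) is negative.
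- If they belong to different stages, then $|\beta_k-\beta_l|\ge2\eta$. So (D5) is at most $-(\beta_k-\beta_l)^2+\eta|\beta_k-\beta_l|<0$.

The case of two budget sessions is symmetric.

For the remaining pairs, note that outside its visits a master is at $0$ or at some $z_{K+1}$. By (D1), the functions $H_1,\dots,H_K$ of all clusters are nonpositive there. So the bracket multiplying $\beta_k$ is zero if session $k$ is neutral, and at most $-1$ otherwise. The same holds for $l$. Thus (D5) is negative if either session is not neutral. If both are neutral, then $\beta_k\ne\beta_l$, and it is again negative.

### Step 6. Counting

Fix a sufficiently small $\delta$. By lemma 1 and step 4, the schedule is a tie-free run on a problem (2.1).

Let $N$ be the last session and $r^*$ the last session of the last stage. The level rises by 1 between them. For $r\le r^*$, (2.2) gives

$$\mathrm{OPT}-v_r\ \ge\ v_N-v_{r^*}=\eta\,(t^{N+1}-t^{r^*+1})\ \ge\ \frac1{2M^2}.$$

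The same bound holds for $w_r-\mathrm{OPT}$.

All trial points are bounded in terms of $d$. So are the gradients of all cuts: $\lambda_k\le T+1$, the gradients of the $H_i$ are $O(M^2)=O(1/\eta)$, and $\delta\nabla\varphi_k$ and $\delta\nabla\varphi'_k$ are as small as we wish. Hence $S$ is bounded by a constant depending only on $d$.

Finally, $r^*\ge M^2$ for every $d$, and $r^*\ge JM^2$ for $d\ge3$. Given $r$, we can therefore achieve $r^*\ge r$ with $M=O(r^{1/\max\{d,2\}})$, where the constant depends only on $d$. A change of monetary unit makes $S\le1$ and completes the proof. $\square$
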